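\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}^{(2)}}
\newcommand{\BV}{\mathrm{BV}^{(2)}(\R)}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\type}{\mathrm{type}}
\newcommand{\V}[1]{\boldsymbol{#1}}
\newcommand{\U}{\mathbf{U}}

\title{A sharp representer theorem for deep spline networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unser's representer theorem concerns networks whose activations are trained on $M$ samples under a second-order total-variation penalty. It assumes that a solution exists and then provides one with at most $M-2$ knots per neuron. We remove the assumption and count knots across the network. For depth $L\ge2$ and $N_L$ outputs, we compute the infimum of the cost and show that $N_L(M-2)$ knots in total suffice to approach it, whatever the depth and the widths. The infimum can only be attained by an affine network, which answers the open existence question in the negative. When the penalty is completed to a norm, solutions do exist, and we show that one of them has at most $N_LM^{L-\ell}$ knots in hidden layer $\ell$, however wide that layer is. The exponential growth is unavoidable. For $M\ge3L$ and $N_L\ge L$, we construct least-squares problems with a convex weight penalty in which every solution has at least $(N_L-L+1)(M-3L+1)^{L-\ell}$ nonlinear neurons in each hidden layer $\ell$.
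\end{abstract}

\section{Introduction}

In supervised learning, one is given samples $(\V x_m,\V y_m)\in\R^{N_0}\times\R^{N_L}$, $m=1,\dots,M$, and looks for a map that fits them. A feedforward network with widths $(N_0,\dots,N_L)$ provides maps of the form
\begin{equation}\label{eq:net}
\mathbf f=\V\sigma_L\circ\U_L\circ\cdots\circ\V\sigma_1\circ\U_1 ,
\end{equation}
where $\U_\ell\in\R^{N_\ell\times N_{\ell-1}}$ and where $\V\sigma_\ell$ applies a scalar activation $\sigma_{n,\ell}$ to coordinate $n$. If the activations are learned together with the weights, training is an infinite-dimensional problem. A representer theorem makes it finite-dimensional. Its value depends on whether a solution exists and on how many parameters that solution needs.

\subsection{Trainable activations}

\citet{U19} normalizes the rows of $\U_\ell$ and penalizes the second-order total variation $\TV(\sigma)=\|\mathrm D^2\sigma\|_{\mathcal M}$ of every activation. The loss and the weight penalties are arbitrary convex functions. His theorem states that, if there is a solution, then there is one whose activations are linear splines
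\begin{equation}\label{eq:spline}
\sigma_{n,\ell}(x)=b_{1,n,\ell}+b_{2,n,\ell}\,x+\sum_{k=1}^{K_{n,\ell}}a_{k,n,\ell}(x-\tau_{k,n,\ell})_+
\end{equation}
with $K_{n,\ell}\le M-2$. Networks with such activations are called deep splines.

Existence was later obtained for two modified problems. \citet{A20} also penalize the affine part of each activation and find $K_{n,\ell}\le M$. \citet{D24} constrain all layers to be 1-Lipschitz and find $K_{n,\ell}\le M-2$. They record existence in the unconstrained case as an open problem. \citet{UGD24} treat general slope constraints. These results all count knots one neuron at a time, so the resulting bound for the network is about $M\sum_\ell N_\ell$.

\subsection{Width bounds for fixed activations}

A second line of work fixes the activation and bounds the number of neurons in an optimal network. \citet{PN22} and \citet{B24} apply a representer theorem layer by layer, and the latter obtain their widths by a recursion that starts at the output. \citet{J22} and \citet{S24} prove bounds that are quadratic in $M$ for homogeneous activations with weight decay. \citet{NN26} give a width bound for deep variation spaces and ask whether it can be improved. These results are tied to particular penalties on the weights, and do not cover the arbitrary penalties allowed in Unser's theorem.

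\subsection{Road map}

Our main result, Theorem~\ref{thm:main}, has three parts. The first solves Unser's problem for all $L\ge2$, without an existence hypothesis. The second gives a knot count for the problem with a norm penalty that does not depend on the hidden widths. The third shows that, at fixed depth, this count is exact up to a factor that tends to one as $M$ and $N_L$ grow. Section~\ref{sec:disc} transfers the count to the setting of \citet{A20} and adds a width-independent count for that of \citet{D24}. The longer proofs are in the appendices.

\section{From single neurons to the whole network}

Unless stated otherwise, a network has the form \eqref{eq:net}, its weight matrices have rows of unit Euclidean norm, and its activations belong to $\BV=\{\sigma:\TV(\sigma)<\infty\}$. We take $M\ge2$.

\subsection{The regularization functionals}

Given a seminorm $\omega$ on $\R^2$, we put
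\[
\|\sigma\|_\omega=\TV(\sigma)+\omega\big(\sigma(0),\sigma(1)\big)
\]
and minimize, over the weights and the activations,
\begin{equation}\label{eq:cost}
J_\omega=\sum_{m=1}^M E\big(\V y_m,\mathbf f(\V x_m)\big)+\mu\sum_{\ell=1}^L R_\ell(\U_\ell)+\lambda\sum_{\ell=1}^L\sum_{n=1}^{N_\ell}\|\sigma_{n,\ell}\|_\omega .
\end{equation}
Here $\lambda>0$ and $\mu\ge0$. The functions $E$ and $R_\ell$ are nonnegative and continuous, which covers the finite convex case.

Unser's problem is the case $\omega=0$. We call $\omega$ \emph{standard} if it is a norm with $\omega(0,1)=1$ and $\omega(a,b)\ge|b-a|$. The choice $|a|+|b|$ of \citet{A20} is standard. So is $\sqrt{a^2+(b-a)^2}$, which \citet{U19} uses to make $\BV$ a Banach space.

We need three elementary facts.
\begin{itemize}
\item[(F1)] Two secant slopes of $\sigma$ differ by at most $\TV(\sigma)$. Hence the Lipschitz constant satisfies $\Lip(\sigma)\le\TV(\sigma)+|\sigma(1)-\sigma(0)|$, and $\Lip(\sigma)<\TV(\sigma)$ whenever $\sigma$ is not monotone.
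\item[(F2)] The polygon through $r\ge2$ points of the graph of $\sigma$, extended linearly, has at most $r-2$ knots and no larger $\TV$. Indeed, its jumps of slope are the integrals against $\mathrm D^2\sigma$ of hat functions whose sum is at most one.
\item[(F3)] If $\omega$ is a norm, a sequence of networks with bounded $\sum_{n,\ell}\|\sigma_{n,\ell}\|_\omega$ has a subsequence along which the weights converge and the activations converge locally uniformly. This follows from (F1) and the Arzel\`a--Ascoli theorem. The outputs then converge, and $\|\cdot\|_\omega$ is lower semicontinuous because $\TV(\sigma)$ is a supremum of integrals $\int\sigma\varphi''$ with $\varphi\in C_c^\infty(\R)$.
\end{itemize}

\subsection{Supporting results}

We first identify the outputs that can be reached with given weights. Say that output $n$ \emph{resolves} $\V x$ and $\V x'$ if some path $(n_1,\dots,n_{L-1})$ through the hidden layers satisfies
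\begin{equation}\label{eq:path}
[\U_L]_{n,n_{L-1}}\cdots[\U_2]_{n_2,n_1}\,[\U_1(\V x-\V x')]_{n_1}\ne0 .
\end{equation}

\begin{lemma}[Transfer to the output layer]\label{lem:transfer}
Let $L\ge2$, fix the weights, and let $\V v_1,\dots,\V v_M\in\R^{N_L}$. The following are equivalent.
\begin{itemize}
\item[(a)] Some choice of activations gives $\mathbf f(\V x_m)=\V v_m$ for all $m$.
\item[(b)] Output $n$ resolves $\V x_m$ and $\V x_{m'}$ whenever $[\V v_m]_n\ne[\V v_{m'}]_n$.
\item[(c)] For every $\varepsilon>0$, the values $\V v_m$ are attained with linear hidden activations and with output splines that have at most $M-2$ knots each and total $\TV$ at most $\varepsilon$.
\end{itemize}
\end{lemma}

\begin{proof}
If a neuron takes different values on two inputs, then so does some node of the previous layer to which it has a nonzero weight. Following such nodes back to the first layer shows that (a) implies (b).

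Assume (b), and give hidden neuron $(j,\ell)$ the activation $z\mapsto d_{j,\ell}z$. The input of output neuron $n$ is then a linear form $z_n(\V x)$. The difference $z_n(\V x_m)-z_n(\V x_{m'})$ is a polynomial in $\V d=(d_{j,\ell})$ with one monomial for each path, and \eqref{eq:path} is the coefficient of that monomial. Choose $\V d$ outside the zero sets of those finitely many polynomials that are not identically zero. By (b), $[\V v_m]_n$ is then a function of $z_n(\V x_m)$. Interpolate this function by a spline $s_n$ with at most $M-2$ knots.

Now multiply all slopes of the first layer by $t>0$ and use $s_n(\cdot/t)$ at output $n$. The outputs are unchanged and the total $\TV$ is $t^{-1}\sum_n\TV(s_n)$. A large $t$ gives (c), which clearly implies (a).
\end{proof}

The next result prunes a network without changing its weights. For a deep spline, let $K_\ell=\sum_nK_{n,\ell}$. A \emph{contact} is a pair of a neuron and a sample for which the input of the neuron lies exactly on one of its knots. Let $C_\ell$ be the number of contacts in layers $\ell+1,\dots,L-1$.

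\begin{lemma}[Pruning at fixed weights]\label{lem:prune}
Let $\omega$ be a seminorm. Every network can be replaced by a deep spline with the same weights, the same values $\mathbf f(\V x_m)$, and no larger $\sum_n\|\sigma_{n,\ell}\|_\omega$ in any layer, such that every neuron has at most $M$ knots and
\begin{equation}\label{eq:upper}
K_\ell\le\min_{\ell<k\le L}N_kM^{k-\ell},\qquad K_\ell\le MN_L+C_\ell\qquad(1\le\ell<L).
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:prune}. It uses the vertex counting that underlies many representer theorems \citep{FJ75,Bo19}, in a backward sweep like that of \citet{B24}. The factor $M$ lost at each layer might look like an artifact of the sweep. The following construction, carried out in Appendix~\ref{app:rigid}, shows that it is real.

\begin{proposition}[Networks that cannot be pruned]\label{prop:rigid}
Let $\omega$ be standard, $L\ge2$, $M\ge3L$, and $N_L\ge L$. There are widths $N_0,\dots,N_{L-1}$, weights $\U^0_\ell$, $M$ samples, a number $P$, and sets $G_\ell$ of neurons in the hidden layers $\ell=1,\dots,L-1$, with
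\begin{equation}\label{eq:lower}
|G_\ell|\ge(N_L-L+1)(M-3L+1)^{L-\ell},
\end{equation}
that have the following properties. Some network with weights $\U_\ell^0$ interpolates the samples and satisfies $\sum_{n,\ell}\|\sigma_{n,\ell}\|_\omega\le P$. In every such network, all neurons of all the $G_\ell$ have non-affine activations.
\end{proposition}

\subsection{The sharp representer theorem}

Let $E_*$ be the infimum of $\sum_mE(\V y_m,\mathbf g(\V x_m))$ over all maps $\mathbf g$. Let $R_*$ be the minimum of $\sum_\ell R_\ell(\U_\ell)$ over matrices with unit rows.

\begin{theorem}[Existence and size of optimal deep splines]\label{thm:main}
Let $L\ge2$.
\begin{enumerate}
\item If $\omega=0$, then $\inf J_0=E_*+\mu R_*$. For every network there is a deep spline with the same weights, the same values $\mathbf f(\V x_m)$, no larger cost, and at most $N_L(M-2)$ knots in total. A network is a solution if and only if its data term equals $E_*$, its weight term equals $\mu R_*$, and all its activations are affine.
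\item If $\omega$ is a norm, then $J_\omega$ has a minimizer that is a deep spline with at most $M$ knots per neuron and that satisfies \eqref{eq:upper}. In particular,
\[
K_\ell\le N_LM^{L-\ell}\qquad(1\le\ell<L).
\]
\item Let $\omega$ be standard, $M\ge3L$, and $N_L\ge L$. There are widths, samples, and matrices $\U_\ell^0$ such that, for
\[
E(\V y,\V y')=\|\V y-\V y'\|^2,\qquad R_\ell(\U_\ell)=\|\U_\ell-\U_\ell^0\|_{\rm F}^2,\qquad\mu=1,
\]
and all sufficiently small $\lambda$, every minimizer of $J_\omega$ has at least
\[
(N_L-L+1)(M-3L+1)^{L-\ell}
\]
non-affine activations in each hidden layer $\ell$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} The three terms of \eqref{eq:cost} are bounded below by $E_*$, $\mu R_*$, and $0$. Consider the weights that have no zero entry and for which the first row of $\U_1$ separates all distinct inputs. They are dense among the weights with unit rows, since each row only has to avoid finitely many hyperplanes through the origin. For such weights, every output resolves every pair of distinct inputs. By Lemma~\ref{lem:transfer}, the values of any map $\mathbf g$ on the samples are attained with arbitrarily small total $\TV$. As the $R_\ell$ are continuous, $\inf J_0=E_*+\mu R_*$.

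This value is attained exactly when each of the three terms equals its lower bound, which is the stated characterization. For the knot count, let $T$ be the total $\TV$ of a given network. If $T=0$, the network has no knots. Otherwise, apply Lemma~\ref{lem:transfer} with $\varepsilon=T$.

\emph{Part 2.} A minimizing sequence has bounded total norm, so (F3) gives a minimizer, much as in \citet{A20}. Lemma~\ref{lem:prune} turns it into one of the required form.

\emph{Part 3.} Take the objects of Proposition~\ref{prop:rigid}. Comparison with the interpolating network gives $\min J_\omega\le\lambda P$. Every minimizer therefore has total norm at most $P$, while its data and weight terms are at most $\lambda P$. Suppose that, for a sequence $\lambda_j\to0$, some minimizer has an affine activation at a neuron of $\bigcup_\ell G_\ell$. After passing to a subsequence, this neuron is fixed and the networks converge as in (F3). The limit has weights $\U_\ell^0$, interpolates the samples, has total norm at most $P$, and is affine at that neuron. This contradicts Proposition~\ref{prop:rigid}.
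\end{proof}

For the usual regression losses, Part 1 gives an explicit criterion.

\begin{corollary}[Existence in Unser's problem]\label{cor:exist}
Let $\omega=0$ and $L\ge2$. Assume that the inputs are distinct and that $E(\V y,\V y')=0$ exactly when $\V y=\V y'$. If a solution exists, then
\[
\V y_m=\mathbf A\V x_m+\V b\qquad(m=1,\dots,M)
\]
for some vector $\V b$ and some matrix $\mathbf A$ of rank at most $\min_\ell N_\ell$. The converse holds for weight decay, $R_\ell=\|\cdot\|_{\rm F}^2$, and for $\mu=0$.
\end{corollary}

\begin{proof}
Here $E_*=0$, so a solution is an affine network that interpolates. Its linear part factors through every layer, which bounds the rank. Conversely, the weight term is constant in the two stated cases. Factor $\mathbf A=\mathbf W_L\cdots\mathbf W_1$ with the given widths, and write $\mathbf W_\ell=\mathbf D_\ell\U_\ell$, where $\mathbf D_\ell$ is diagonal and $\U_\ell$ has unit rows. The matrices $\mathbf D_\ell$ and the vector $\V b$ are realized by affine activations.
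\end{proof}

\section{Interpretation and discussion}\label{sec:disc}

\subsection{Link with existing results}

Part 1 of Theorem~\ref{thm:main} implies Unser's theorem for $L\ge2$, and shows that its hypothesis forces $K_{n,\ell}=0$. In the setting of Corollary~\ref{cor:exist} with $M\ge N_0+2$, that hypothesis fails for all targets outside a proper linear subspace. The normalization of the rows was introduced to prevent a transfer of scale between layers, but the unpenalized slopes still allow one. The underlying scaling rule is elementary, and \citet{Ba26} also notes that $\TV$ is not invariant under the rescaling of a hidden node.

Without the existence hypothesis, Part 1 lowers the total count from $(M-2)\sum_{\ell=1}^LN_\ell$ to $(M-2)N_L$. No smaller count suffices for minimizing sequences in general (Appendix~\ref{app:rest}).

The failure of existence is an effect of depth. Suppose that $L=1$, that $E(\V y,\cdot)$ is coercive, and that the inputs affinely span $\R^{N_0}$. The spread of the numbers $\mathbf u^T\V x_m$ is then bounded away from zero over unit vectors $\mathbf u$. Along a minimizing sequence the outputs and $\TV$ are bounded, so (F1) bounds the Lipschitz constants, and (F3) gives a solution.

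Parts 2 and 3 determine the worst-case number of knots in hidden layer $\ell$ for a standard norm and a convex weight penalty. At fixed depth it is
\[
(1-o(1))\,N_LM^{L-\ell}\qquad\text{as }M,N_L\to\infty .
\]
The second bound in \eqref{eq:upper} explains the growth: a pruned hidden layer can exceed $MN_L$ knots only if samples sit exactly on knots of later hidden layers.

\subsection{Generalizations}

The proof of Lemma~\ref{lem:prune} does not use the normalization of the rows, and it controls each layer separately. The lemma therefore applies to the problem of \citet{A20}, which has free weights and one regularization parameter per layer. Their minimizer can be chosen to satisfy \eqref{eq:upper} in addition to their bound $K_{n,\ell}\le M$. Part 3 also holds there with the same proof, since the weights converge to $\U_\ell^0$ as $\lambda\to0$.

Lipschitz constraints require another argument, because pruning can increase the slope of an individual neuron. \citet{D24} use layers $\V x\mapsto\V\sigma_\ell(\mathbf W_\ell\V x+\V b_\ell)$ with free biases. They minimize the data term plus $\lambda\sum_{n,\ell}\TV(\sigma_{n,\ell})$, subject to $\Lip(\sigma_{n,\ell})\le1$ and to each $\mathbf W_\ell$ having spectral norm at most one.

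\begin{proposition}[1-Lipschitz networks]\label{prop:lip}
Every solution of this problem has at most $M(M-1)$ non-affine activations in each hidden layer.
\end{proposition}

The proof, in Appendix~\ref{app:rest}, adapts the Gram-matrix argument of \citet{J22}. It follows that the spline solution of \citet{D24} has at most $M(M-1)(M-2)$ knots per hidden layer, whatever the widths.

\subsection{Consequences for training}

When $\omega=0$, the parameter $\lambda$ has no effect on the infimum, and minimizing sequences approach the best possible fit for every $\lambda$. A global tradeoff between fit and complexity thus requires some control of the slopes.

Lemma~\ref{lem:prune} does not assume optimality, so it can be applied to the result of any training algorithm. It takes one linear program per neuron and one per hidden layer. It preserves the predictions on the training set, although not necessarily elsewhere.

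\section{Conclusion}

For two or more layers, the $\TV$ training problem has solutions only when an affine network is already optimal, and $N_L(M-2)$ knots suffice to approach its infimum. With a norm penalty, hidden layer $\ell$ needs at most $N_LM^{L-\ell}$ knots, and this count is asymptotically exact.

Our lower bound uses at least $L$ outputs, an input dimension that grows with $M$, and a weight penalty centered at nonzero matrices. It does not exclude smaller counts for special penalties such as plain weight decay. We have not determined the worst case for a single output.

\appendix
\section*{Appendices}

\section{Proof of Lemma~\ref{lem:prune}}\label{app:prune}

We use a basic fact of linear programming. On a nonempty polyhedron contained in $\{\V t\ge0\}$, a linear function with nonnegative coefficients attains its minimum at a vertex. The number of nonzero coordinates of a vertex is at most the rank of the other constraints that are active there.

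\medskip\noindent\emph{(i) Atoms.} Apply (F2) to each activation, using the inputs of the neuron on the samples together with the points $0$ and $1$. This gives a deep spline with the same values on the samples and no larger norms. The functions
\[
g_\tau(x)=(x-\tau)_+-(1-x)(-\tau)_+-x(1-\tau)_+
\]
of \citet[Appendix B]{U19} vanish at $0$ and $1$. Write each activation as $p+\sum_ka_kg_{\tau_k}$, with $p$ affine and the $\tau_k$ distinct. We call the nonzero terms of this sum, including $p$, its \emph{atoms}. For multipliers $t_k\ge0$,
\[
\Big\|t_0p+\sum_kt_ka_kg_{\tau_k}\Big\|_\omega=t_0\|p\|_\omega+\sum_kt_k|a_k|
\]
is linear in $\V t$. Minimize it subject to keeping the $M$ values of the neuron. A vertex solution leaves at most $M$ atoms. From now on atoms are only rescaled or deleted, so each neuron keeps at most $M$ knots.

\medskip\noindent\emph{(ii) One layer.} Treat the layers $\ell=L-1,\dots,1$ in this order, and let $\V t\ge0$ multiply all atoms of layer $\ell$. To each pair of a sample and a neuron in layers $\ell+1,\dots,L-1$, assign a set $I$ as follows. If the pair is a contact, $I$ consists of that knot alone. Otherwise, $I$ is the largest closed interval around the current input on which the activation is affine. Require that each input remain in its set $I$, and that the $MN_L$ inputs of the output layer remain unchanged.

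For each pair, replace the activation by an affine function that agrees with it on $I$. All later inputs then become affine functions of $\V t$, and our requirements define a polyhedron that contains $\V t=(1,\dots,1)$. By induction over the layers, these affine functions equal the true inputs at every point of the polyhedron. Move to a vertex that minimizes $\sum_n\|\sigma_{n,\ell}\|_\omega$, and let $A_\ell\ge K_\ell$ be the number of atoms that remain.

\medskip\noindent\emph{(iii) Counting.} Apart from $\V t\ge0$, the constraints active at the vertex are the $MN_L$ output equations and one equation for each contact in layers $\ell+1,\dots,L-1$. Later steps leave the activations of layers $\ell,\dots,L$ unchanged and preserve these contacts. Hence $A_\ell\le MN_L+C_\ell$ in the final network. In particular, $A_{L-1}\le MN_L$.

Let $\ell<L-1$. A neuron of layer $\ell+1$ without atoms has the zero activation, so it imposes no constraint and passes on no signal. All constraints other than $\V t\ge0$ therefore depend on $\V t$ only through the inputs of the other neurons of that layer, of which there are at most $\min(N_{\ell+1},A_{\ell+1})$. Thus
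\[
A_\ell\le M\min(N_{\ell+1},A_{\ell+1}),
\]
and induction gives the first bound in \eqref{eq:upper}. \qed

\section{Proof of Proposition~\ref{prop:rigid}}\label{app:rigid}

We choose samples that exhaust the budget $P$ and force certain neurons to act as ReLUs. These neurons receive perturbations that sum to zero, and the samples require each perturbation to be nonpositive. All the perturbations must then vanish. This gives almost $M$ equations per neuron, and each equation keeps one neuron of the previous layer active.

Until the last step, we ignore the normalization of the rows and measure activations by
\[
\nu(\sigma)=\max\{\Lip(\sigma),\TV(\sigma)\}.
\]
By (F1), $\nu(\sigma)\le\|\sigma\|_\omega$ for standard $\omega$. It also follows from (F1) that, for $a<b$,
\begin{equation}\label{eq:tight}
|\sigma(b)-\sigma(a)|=\nu(\sigma)(b-a)\ \Longrightarrow\ \sigma\text{ is affine on }[a,b]\text{ and monotone on }\R .
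\end{equation}
Put $q=M-3L+2\ge2$, $N=N_L-L+1\ge1$, $Q=q+L-1$, and $\delta=1/(2q)$.

\medskip\noindent\emph{(i) The inputs.} The input coordinates are $\alpha_p$ for $1\le p\le q$, and $\beta_\ell,\gamma_\ell$ for $1\le\ell<L$. We regard them as the nodes of layer $0$. The base point $\V o$ has all $\gamma_\ell=1$ and all other coordinates zero. The remaining inputs are
\[
\V a_p=\V o+\V e_{\alpha_p},\qquad\V b_\ell^\pm=\V o\pm\V e_{\beta_\ell},\qquad\V c_\ell=\V o+\V e_{\gamma_\ell}.
\]
This makes $1+q+3(L-1)=M$ points.

\medskip\noindent\emph{(ii) The weights.} Define index sets by
\[
G_{L-1}=\{1,\dots,q\}\times\{1,\dots,N\},\qquad
G_{\ell-1}=\{(p,n):n\in G_\ell,\ 1\le p\le q,\ p\ne\type(n)\},
\]
where the \emph{type} of an index is its first entry. Then $|G_\ell|=Nq(q-1)^{L-1-\ell}$, which gives \eqref{eq:lower}. Split $G_{L-1}$ into the $N$ \emph{blocks} $\{1,\dots,q\}\times\{i\}$, and regard each other $G_\ell$ as a single block. There are $N_L-1$ blocks, and within each block all types occur equally often. For any $p$, exactly $k_\ell=|G_\ell|(q-1)/q$ elements of $G_\ell$ have a type other than $p$.

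The network consists of the following parts. All weights that are not mentioned are zero.
\begin{itemize}
\item \emph{Wires.} Each of the $Q$ coordinates $\alpha_p,\beta_\ell$ starts a chain with one neuron per hidden layer and weights $1$. All these chains feed one common output neuron, each with weight $1/Q$.
\item \emph{Channels.} Each block $B\subset G_\ell$ has its own channel, which starts at $\gamma_\ell$ and ends at its own output. In layer $\ell$ the channel consists of the neurons of $B$, and in every other layer it has one neuron. Its consecutive layers are fully connected with weights $1$.
\item \emph{Couplings.} A neuron $n\in G_\ell$ of type $p$ receives further connections from layer $\ell-1$. It has weight $1$ from wire $\alpha_p$ and weight $\epsilon_p$ from wire $\beta_\ell$, where $\epsilon_1=1$ and $\epsilon_p=-1$ for $p\ge2$. If $\ell\ge2$, it also has weight
\begin{equation}\label{eq:cross}
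\delta\big(\mathbf 1_{\{n=n'\}}-1/k_\ell\big)
\end{equation}
from every $(p',n')\in G_{\ell-1}$ with $p'\ne p$.
\end{itemize}
For any activations, a hidden neuron of a wire depends only on the coordinate of that wire. A neuron of $G_\ell$ depends only on the $\alpha_p$ and on those $\beta_k,\gamma_k$ with $k\le\ell$.

\medskip\noindent\emph{(iii) The targets.} The targets are the outputs of a reference network. It uses $z\mapsto(z-1)_+/|B|$ on each block $B$, $z\mapsto Qz$ at the common output of the wires, and the identity elsewhere. Its total $\nu$ is
\[
P=L(Q+N_L-1).
\]
For fixed $n$ and $p'$, the weights \eqref{eq:cross} sum to zero over $n'$. By induction on $\ell$, neurons of the same type in $G_\ell$ compute the same function, and the contributions through \eqref{eq:cross} cancel. The common output is therefore $\sum_p\alpha_p+\sum_\ell\beta_\ell$, and the output of a channel with block in layer $\ell$ is
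\[
F_\ell=\frac1q\sum_{p=1}^q(\gamma_\ell-1+\alpha_p+\epsilon_p\beta_\ell)_+ .
\]
In particular,
\begin{equation}\label{eq:targets}
F_\ell(\V o)=0,\quad F_\ell(\V c_\ell)=1,\quad F_\ell(\V a_p)=F_\ell(\V b_\ell^+)=\frac1q,\quad F_\ell(\V b_\ell^-)=1-\frac1q .
\end{equation}
In steps (iv)--(vii), we consider arbitrary activations that interpolate the targets and have total $\nu$ at most $P$.

\medskip\noindent\emph{(iv) The budget is exhausted.} For a wire or a channel, let $\nu_k$ be the sum of $\nu$ over its neurons in layer $k$. For a wire, define $\nu_L$ instead as $1/Q$ times the $\nu$ of the common output. The sum of all these numbers is at most $P$.

Compare $\V o$ with $\V a_p$ for wire $\alpha_p$, $\V b_\ell^-$ with $\V b_\ell^+$ for wire $\beta_\ell$, and $\V o$ with $\V c_\ell$ for a channel with block in layer $\ell$. In each case, all signals that enter from outside that wire or channel agree at the two points. The target changes by the same amount as the starting coordinate. The layerwise Lipschitz estimate gives $\prod_k\nu_k\ge1$, so $\sum_k\nu_k\ge L$ by the inequality of arithmetic and geometric means.

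There are $P/L$ wires and channels. Hence every $\nu_k$ equals $1$, and all the Lipschitz estimates are equalities. By \eqref{eq:tight}, every activation is monotone, and is affine between its inputs at the two compared points.

Fix a block $B\subset G_\ell$ and put $w_n=\nu(\sigma_n)$ for $n\in B$, so that $\sum_{n\in B}w_n=1$. Let $z_n(\V x)$ be the input of neuron $n$. Equality in the estimates provides signs $r_B,s_B\in\{\pm1\}$ such that, from $\V o$ to $\V c_\ell$, each $z_n$ changes by $r_B$ and the output of neuron $n$ changes by $s_Bw_n$. Define
\[
\xi_n(\V x)=r_B\big(z_n(\V x)-z_n(\V o)\big),\qquad
\rho_n(\xi)=s_B\big(\sigma_n(z_n(\V o)+r_B\xi)-\sigma_n(z_n(\V o))\big),
\]
and $h_n=\rho_n\circ\xi_n$. Then $\rho_n$ is nondecreasing, and $\rho_n(\xi)=w_n\xi$ on $[0,1]$.

The output of the channel is a monotone function of $\sum_{n\in B}h_n$, and this function is the identity on $[0,1]$. Consequently,
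\begin{equation}\label{eq:read}
\sum_{n\in B}h_n(\V x)=F_\ell(\V x)\quad\text{at every sample with }0<F_\ell(\V x)<1 .
\end{equation}

\medskip\noindent\emph{(v) The neurons of the blocks act as ReLUs.} Among the signals that enter $n\in B$, only that of wire $\beta_\ell$ differs between $\V o$ and $\V b_\ell^\pm$. It is an affine function of $\beta_\ell\in[-1,1]$ with slope $\pm1$. Hence $\{\xi_n(\V b_\ell^+),\xi_n(\V b_\ell^-)\}=\{1,-1\}$. Adding \eqref{eq:read} at these two points and using \eqref{eq:targets} gives
\[
\sum_{n\in B}\big(w_n+\rho_n(-1)\big)=1 .
\]
Since $\sum_{n\in B}w_n=1$ and $\rho_n(-1)\le0$, every $\rho_n(-1)$ is zero. By monotonicity,
\begin{equation}\label{eq:relu}
\rho_n(\xi)=w_n\xi_+\qquad(-1\le\xi\le1).
\end{equation}
It remains to show that no $w_n$ vanishes.

\medskip\noindent\emph{(vi) From the first layer to the last.} We claim that, for every block $B\subset G_\ell$, every $n\in B$, and every $p$,
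\begin{equation}\label{eq:claim}
h_n(\V a_p)=w_n\mathbf 1_{\{\type(n)=p\}},\qquad\sum_{n'\in B,\ \type(n')=p}w_{n'}=\frac1q .
\end{equation}
We argue by induction on $\ell$. Let $\theta_p\in\{\pm1\}$ be the change, from $\V o$ to $\V a_p$, of the node of wire $\alpha_p$ in layer $\ell-1$. If $\ell\ge2$, the induction hypothesis says that only neurons of type $p$ can change in $G_{\ell-1}$. By \eqref{eq:cross},
\begin{equation}\label{eq:xi}
\xi_n(\V a_p)=
\begin{cases}
r_B\,\theta_p,&\type(n)=p,\\
r_B\,s_{G_{\ell-1}}\,\delta\,\big(w_{(p,n)}-\bar w_p\big),&\type(n)\ne p,
\end{cases}
\end{equation}
where $\bar w_p$ is the mean of $w$ over the $k_\ell$ neurons of type $p$ in $G_{\ell-1}$. For $\ell=1$, the second line is replaced by zero. In both cases, that line has absolute value at most $\delta$.

If $r_B\theta_p=-1$, then \eqref{eq:relu} gives $\sum_{n\in B}h_n(\V a_p)\le\delta<1/q$, contrary to \eqref{eq:read}. Thus $r_B=\theta_p$. In particular, all blocks of a layer have the same sign $r_B$, and $h_n(\V a_p)=w_n$ when $\type(n)=p$. Summing \eqref{eq:read} over $\V a_1,\dots,\V a_q$ now gives
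\[
1=\sum_{n\in B}w_n+\sum_{p=1}^q\ \sum_{n\in B,\ \type(n)\ne p}h_n(\V a_p).
\]
The first sum equals $1$, and the remaining terms are nonnegative by \eqref{eq:relu}. They all vanish. Together with \eqref{eq:read}, this proves \eqref{eq:claim}.

\medskip\noindent\emph{(vii) From the last layer to the first.} A block of $G_{L-1}$ has one neuron of each type, so $w_n=1/q$ on $G_{L-1}$ by \eqref{eq:claim}. Suppose that $w_n>0$ on $G_\ell$ for some $\ell\ge2$, and fix $p$. For each of the $k_\ell$ neurons $n\in G_\ell$ with $\type(n)\ne p$, we have $h_n(\V a_p)=0$. Hence $\xi_n(\V a_p)\le0$ by \eqref{eq:relu}. These $k_\ell$ numbers sum to zero, by \eqref{eq:xi} and because $r_B$ does not depend on the block. So each of them is zero, and \eqref{eq:claim} yields
\[
w_{(p,n)}=\bar w_p=\frac1{qk_\ell}>0 .
\]
Every element of $G_{\ell-1}$ has this form. By induction all $w_n$ are positive, and by \eqref{eq:relu} no activation in any $G_\ell$ is affine.

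\medskip\noindent\emph{(viii) Normalization of the rows.} Multiply all weights by a number $\kappa\in(0,1]$ so small that every row has norm at most one, and multiply the inputs by $\kappa^{-L}$. Add a spare input coordinate that vanishes on the samples. Add to each hidden layer a spare neuron whose only nonzero weight is a $1$ from the previous spare node. Complete every other row to unit norm by a weight from the previous spare node. This defines $\U_\ell^0$.

Let activations $\hat\sigma_{n,\ell}$ interpolate with these weights and have total $\|\cdot\|_\omega$ at most $P$. The spare nodes are constant on the samples, so they add a constant $d_{n,\ell}$ to the input of each original neuron. The activations
\[
\sigma_{n,\ell}(z)=\kappa^{L-\ell}\,\hat\sigma_{n,\ell}\big(\kappa^{\ell-L}z+d_{n,\ell}\big)
\]
interpolate in the original network, and $\nu(\sigma_{n,\ell})=\nu(\hat\sigma_{n,\ell})\le\|\hat\sigma_{n,\ell}\|_\omega$. By steps (iv)--(vii), no $\hat\sigma_{n,\ell}$ with $n\in G_\ell$ is affine.

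Finally, the reference network carries over if the spare activations are zero and the knots of layer $\ell$ are moved to $\kappa^{\ell-L}\ge1$. Its ReLUs vanish at $0$ and $1$, and $\omega(0,1)=1$, so its total $\|\cdot\|_\omega$ equals $P$. \qed

\section{Two complements}\label{app:rest}

\noindent\emph{Sharpness of the count $N_L(M-2)$.} Take $\omega=0$, $\mu=0$, widths $(1,1,N_L)$, the squared error, and inputs $x_m=m$ with $M\ge3$. Let every coordinate of $\V y_m$ go strictly up and down in alternation as $m$ increases. If $N_L\ge2$, choose the $\V y_m$ not to lie on a line. Along a minimizing sequence of deep splines, the outputs tend to the targets and every $\TV$ tends to zero. By (F1), activations that are not monotone have Lipschitz constants that tend to zero.

Let $N_L\ge2$. If the hidden activation were non-monotone along a subsequence, the spread of its values on the samples would tend to zero. Each output activation would differ from an affine function by $o(1)$ on its inputs, and the targets would lie on a line. So the hidden activation is eventually monotone. Each output activation must then change direction $M-2$ times, which takes at least $M-2$ knots.

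Let $N_L=1$. The Lipschitz constant of the network stays away from zero, so eventually at least one of the two activations is monotone. The other one needs $M-2$ knots.

\begin{proof}[Proof of Proposition~\ref{prop:lip}]
Fix a hidden layer $\ell$ of a solution. Let $\V z_n,\V h_n\in\R^M$ list the inputs and outputs of neuron $n$ on the samples, with their means subtracted. Let $\mathbf Z$ and $\mathbf H$ have these vectors as rows. The pairs $(\V z_n\V z_n^T,\V h_n\V h_n^T)$ lie in a vector space of dimension $M(M-1)$. By Carath\'eodory's theorem for cones, there is a matrix $\mathbf T=\mathrm{diag}(t_n)$ with $t_n\ge0$ and at most $M(M-1)$ nonzero entries such that
\[
\mathbf Z^T\mathbf T^2\mathbf Z=\mathbf Z^T\mathbf Z,\qquad\mathbf H^T\mathbf T^2\mathbf H=\mathbf H^T\mathbf H .
\]
Equality of these Gram matrices gives orthogonal matrices $\mathbf O_1,\mathbf O_2$ with $\mathbf{TZ}=\mathbf O_1\mathbf Z$ and $\mathbf{TH}=\mathbf O_2\mathbf H$.

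Replace $\mathbf W_\ell$ by $\mathbf O_1\mathbf W_\ell$, and adjust its bias so that the input of neuron $n$ on every sample is multiplied by $t_n$. Replace $\sigma_{n,\ell}$ by $t_n\sigma_{n,\ell}(\cdot/t_n)$ if $t_n>0$, and by zero otherwise. Replace $\mathbf W_{\ell+1}$ by $\mathbf W_{\ell+1}\mathbf O_2^T$, and adjust its bias to restore the inputs of layer $\ell+1$.

The spectral norms are unchanged, as are $\Lip$ and $\TV$ for the neurons with $t_n>0$. The new network is therefore admissible, and its cost is lower by $\lambda\sum_{n:\,t_n=0}\TV(\sigma_{n,\ell})$. By optimality this sum is zero. Hence every neuron with $t_n=0$ had an affine activation.
\end{proof}

\end{document}
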